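# Root-n estimation in dynamic quantile single-index coefficient models: how often must the covariates renew?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the index of a quantile single-index coefficient model from dependent data. We assume bounded covariates, coefficient functions in a known Hölder ball of order $d>1$, and density and identifiability conditions. The model is assumed to give the conditional quantile given the whole past. Cut the sample into $M$ blocks, and suppose that the forecast of each block's covariate distribution approaches a fixed law in total variation and stays within constant multiples of it. We construct an estimator that is root-$n$ asymptotically normal as soon as $M\ge n^{1/(2d)}\log^6 n$. If $M\to\infty$ with $M=o(n^{1/(2d)})$, no estimator is uniformly root-$n$ consistent over such designs. The limiting covariance is the one known for independent data, and an estimated weight makes it no larger. The same construction works without any mixing condition for stationary ergodic data whose covariates have a conditional density given the past. Ergodicity alone permits no uniform rate.

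*Keywords:* asymptotic normality; ergodic time series; longitudinal data; minimax lower bound; quantile regression; single-index coefficient models

## 1. Introduction

In a varying coefficient model (Hastie and Tibshirani [8], Chen and Tsay [3]) the regression coefficients change with a scalar variable. Xia and Li [18] replaced this variable by an unknown linear combination of several covariates. This gives the single-index coefficient model (SICM)

$$Y_i=g_0^T(X_i^T\beta_0)Z_i+e_i,\qquad i=1,\dots,n, \tag{1}$$

where $X_i\in\mathbb R^q$, $Z_i\in\mathbb R^p$ and $\|\beta_0\|=1$.

Zhao, Lian and Liang [20] studied (1) when $e_i$ has conditional $\tau$-quantile zero. Their main theorem concerns independent and identically distributed (i.i.d.) data, and states that a local minimizer of the spline check loss is root-$n$ asymptotically normal for $\beta_0$. It assumes that $g_0$ has Hölder order $d\ge2$ and that a certain projection is also smooth. They left time series and longitudinal data open.

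The closest later result that we know is that of Zhao and Lian [19], who treat strongly mixing time series. Mixing conditions are also used by Cai and Xu [1] for varying coefficient quantile models and by Kong and Xia [10] for single-index quantile models. Ma and He [12] develop profile inference for the latter with independent data.

We ask how persistent the covariates may be before root-$n$ estimation becomes impossible. Throughout, the model is *dynamic*: $e_i$ has $\tau$-quantile zero given the current covariates and the past. This is automatic for independent data, but it is a real restriction for time series and does not follow from mixing. The covariates may depend on past responses. Under the regularity conditions (B1)–(B5) below, we prove the following.

1. **A threshold.** Suppose that the covariates renew $M$ times, in the sense of (B6) and (B7)(ii). Within a block they may be arbitrarily dependent, or even constant. Then $M\ge n^{1/(2d)}\log^6n$ suffices for root-$n$ normality (Theorem 2), and the exponent $1/(2d)$ cannot be lowered (Theorem 3). For $d=2$, roughly $n^{1/4}$ independent covariate values give the same limit law as $n$ of them.
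2. **No mixing.** For stationary data, ergodicity and a conditional density of the covariates suffice (Corollary 2). Ergodicity alone does not (Theorem 4).
3. **Less smoothness.** We need only $d>1$, and no smoothness of the projection. We also give a consistent covariance estimator and an optimal weight, with no smoothness of the error density in the covariates (Proposition 1).

These results concern a new estimator. We make no claim about the joint minimizer of [20] under our dependence conditions.

The estimator uses instruments that are predictable, so that the score is a martingale. They are also almost orthogonal, in the observed sample, to a space of piecewise polynomials, so that the error in $g_0$ drops out. Recursively built predictable weights were introduced for linear models by Deshpande et al. [4]. Lin, Khamaru and Wainwright [11] treat partially linear models whose selection probabilities are known or can be estimated. Here the conditional law of the covariates is unknown and is never estimated.

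Several other ingredients are borrowed. Orthogonalization by a density-weighted projection follows [20]. Our recursion is the Widrow–Hoff rule, analysed by the potential argument of [2], and the use of its telescoping sum is close to [6]. Lemma 1 is an exponential weighting argument of the kind in [9]. Lemma 2 is in the spirit of Nobel and Dembo [14], and the last step uses Le Cam's discretization [16, Section 5.7]. Theorem 3 adapts the idea of Robins et al. [15] of perturbing the design and the regression function with the same random signs.

Section 2 gives the estimator and its large sample properties. Section 3 contains applications and lower bounds, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Dynamic quantile single-index coefficient models

### 2.1. Estimation

Fix $\tau\in(0,1)$, $q\ge2$, $p\ge1$, $d>1$ and $R\ge1$, all treated as known, and put $s=\lceil d\rceil$. Norms of vectors and matrices are Euclidean and Frobenius. Let $\mathcal G$ be the set of functions $g:[-R,R]\to\mathbb R^p$ whose derivatives of orders $0,\dots,s-1$ are bounded by $R$ and which satisfy

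$$\|g^{(s-1)}(u)-g^{(s-1)}(v)\|\le R|u-v|^{d-s+1}.$$

Since $d>1$, the set $\mathcal G$ is compact in $C^1$.

As in [20], write $\beta(\alpha)=((1-\|\alpha\|^2)^{1/2},\alpha^T)^T$, with Jacobian $J(\alpha)$. The parameter $\alpha$ ranges over a closed ball $\mathcal A$ contained in the open unit ball of $\mathbb R^{q-1}$. For $w=(x,z)$ and $\theta=(\alpha,g)$, put

$$m_\theta(w)=g^T(x^T\beta(\alpha))z,\qquad D_\theta(w)=\{g'(x^T\beta(\alpha))^Tz\}\,J(\alpha)^Tx.$$

Let $W_i=(X_i,Z_i)$, $\psi(t)=\tau-I\{t\le0\}$ and $\rho_\tau(t)=t\psi(t)$.

Divide the sample into consecutive blocks $\mathcal B_1,\dots,\mathcal B_M$ of length $L$. After discarding fewer than $L$ observations, we take $n=ML$. Set

$$\ell=\log n,\qquad N=n^{1/(2d+1)},\qquad K=\lceil n^{1/(2d)}\ell\rceil,\qquad h=N^{-1/2}\ell^{-2},$$

$$\eta=(L\ell)^{-1},\qquad M_0=\lfloor M/\ell\rfloor,\qquad n_0=M_0L,\qquad \lambda=R^{-9}/128.$$

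Let $\mathcal G_n\subset\mathcal G$ be a $\sqrt{N/n}$-net in the supremum norm with $\log|\mathcal G_n|=O(N)$. Such a net exists because the $\epsilon$-entropy of $\mathcal G$ is $O(\epsilon^{-1/d})$ [17, Theorem 2.7.1]. Let $\mathcal A_n=\mathcal A\cap n^{-1/2}\mathbb Z^{q-1}$ and $\Theta_n=\mathcal A_n\times\mathcal G_n$. Ties below are broken in a fixed order.

**Step 1: one-step-ahead predictions.** Let $\pi_i$ be the probability on $\Theta_n$ proportional to $\exp\{-\lambda\sum_{l<i}\rho_\tau(Y_l-m_\theta(W_l))\}$. Define

$$\tilde m_i=\sum_{\theta\in\Theta_n}\pi_i(\theta)m_\theta(W_i),\qquad \hat f_i=\frac{I\{|Y_i-\tilde m_i|\le h\}}{2h}.$$

**Step 2: pilot estimates.** Let $\Lambda(\theta)=\sum_{i\le n_0}\rho_\tau(Y_i-m_\theta(W_i))$. Let $\tilde\theta$ minimize $\Lambda$ over $\Theta_n$, and put $\hat D=D_{\tilde\theta}$. Let $\hat g_\alpha$ minimize $\Lambda(\alpha,\cdot)$ over $\mathcal G_n$, and put

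$$\mathcal C=\{\alpha\in\mathcal A_n:\Lambda(\alpha,\hat g_\alpha)\le\Lambda(\tilde\theta)+N\ell\}.$$

From the same $n_0$ observations choose a weight function $\hat\omega(w)\in[1/R,R]$. The choice $\hat\omega\equiv1$ is allowed.

**Step 3: instruments.** This step is carried out for each $\alpha\in\mathcal A_n$, and the dependence on $\alpha$ is usually suppressed. Divide $[-R,R]$ into $K$ equal cells, and let $k(w)$ be the cell containing $x^T\beta(\alpha)$. On that cell take the Legendre polynomials of degrees $0,\dots,s-1$, scaled to have mean square one. Let $\phi(w)\in\mathbb R^{ps}$ be the Kronecker product of $z$ with their values at $x^T\beta(\alpha)$. Write $k_i=k(W_i)$ and $\phi_i=\phi(W_i)$, and define

$$\hat G_k=\frac1{n_0}\sum_{i\le n_0,\ k_i=k}\phi_i\phi_i^T,\qquad \chi_k=I\{\lambda_{\min}(\hat G_k)\ge(K\ell)^{-1}\}.$$

Start from the $ps\times(q-1)$ matrices $H_{M_0+1,k}=0$. For $j=M_0+1,\dots,M$ and $i\in\mathcal B_j$, set

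$$a_i=I\{\|H_{j,k_i}\|\le\ell,\ j\le M-M_0\},\qquad \hat V_i=\hat\omega(W_i)\chi_{k_i}\{a_i\hat D(W_i)-H_{j,k_i}^T\phi_i\},$$

$$H_{j+1,k}=H_{j,k}+\eta\sum_{i\in\mathcal B_j,\ k_i=k}\hat f_i\phi_i\hat V_i^T. \tag{2}$$

**Step 4: the estimating equation.** Define

$$T(\alpha)=\sum_{i>n_0}\hat V_i(\alpha)\big[\psi(Y_i-\tilde m_i)+\hat f_i\{\tilde m_i-m_{(\alpha,\hat g_\alpha)}(W_i)\}\big].$$

Let $\bar\alpha$ minimize $\|T(\alpha)\|$ over $\mathcal C$, and put

$$\hat\Phi=\frac1n\sum_{i>n_0}\hat f_i\hat V_i(\bar\alpha)\hat D(W_i)^T,\qquad \hat\alpha=\bar\alpha+(n\hat\Phi)^{-1}T(\bar\alpha),\qquad \hat\beta=\beta(\hat\alpha).$$

If $\hat\beta$ is undefined, use $\hat\alpha=\bar\alpha$. Finally, let $\hat g$ minimize $\sum_{i\le n}\rho_\tau(Y_i-m_{(\bar\alpha,g)}(W_i))$ over $\mathcal G_n$.

By (2), the weighted inner product of the instruments with the basis of cell $k$ equals $H_{M+1,k}/\eta$. The first restriction in $a_i$ keeps this matrix under control. The second removes $\hat D$ from the last $M_0$ blocks, which are spent driving it toward zero. This is what allows us to reach the exponent $1/(2d)$.

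### 2.2. Large sample properties

The data may form a triangular array, and $(W_i,Y_i)$ is adapted to a filtration $(\mathcal F_i)_{i\ge0}$. We write $\mathbb P$ and $\mathbb E$ for the law of the data. The letter $P$ denotes a fixed law of a covariate vector $W=(X,Z)$, and $Pt=\int t\,dP$. The function $f(w)\in[1/R,R]$ is fixed and measurable. Neither $P$ nor $f$ is known. Our conditions are as follows.

**(B1)** The $W_i$ take values in $\mathcal W=\{\|x\|\le R,\|z\|\le R\}$, and $P(\mathcal W)=1$.

**(B2)** Given $\mathcal F_{i-1}$ and $W_i$, the error $e_i$ has a distribution function $F_i$ with $F_i(0)=\tau$. It has a density $f_i$ with $f_i\le R$, $f_i(0)\ge1/R$ and $|f_i(t)-f_i(0)|\le R|t|$ for all $t$.

**(B3)** Model (1) holds with $g_0\in\mathcal G$ and $\beta_0=\beta(\alpha_0)$, $\alpha_0\in\mathcal A$. These may depend on $n$, provided that $g_0\to g_*$ uniformly and $\alpha_0\to\alpha_*$, an interior point of $\mathcal A$.

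Write $\theta_*=(\alpha_*,g_*)$, $U=X^T\beta(\alpha_*)$, $D=D_{\theta_*}$ and $J=J(\alpha_*)$.

**(B4)** Under $P$, the first coordinate of $X$ has a conditional Lebesgue density given the other coordinates of $X$, and $E_P[ZZ^T\mid U]\succeq R^{-1}I$.

**(B5)** For no $a\ne0$ is $a^TD(W)$ almost surely of the form $b^T(U)Z$. Moreover, if $(\alpha,g)\in\mathcal A\times\mathcal G$ and $m_{(\alpha,g)}=m_{\theta_*}$ holds $P$-almost surely, then $\alpha=\alpha_*$.

Dependence is measured through the forecasts, made at the start of a block, of the covariate distribution in that block:

$$Q_j(A)=\frac1L\sum_{i\in\mathcal B_j}\mathbb P(W_i\in A\mid\mathcal F_{(j-1)L}),\qquad Q_j^f(A)=\frac1L\sum_{i\in\mathcal B_j}\mathbb E[f_i(0)I\{W_i\in A\}\mid\mathcal F_{(j-1)L}].$$

**(B6)** $b_n:=\max_{j\le M}\mathbb E\big(\|Q_j-P\|_{TV}+\|Q_j^f-fP\|_{TV}\big)\to0$, where $\|\nu\|_{TV}=\sup_{|t|\le1}|\nu t|$.

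**(B7)** $L\ge N^{1/2}\ell^4$, and one of the following holds:

- (i) $M\ge n^{1/(2d)+1/(4d+2)}\log^5n$;
- (ii) $M\ge n^{1/(2d)}\log^6n$, and $R^{-1}P\le Q_j\le RP$ almost surely for all $j$.

Conditions (B1)–(B3) correspond to (A1)–(A3) of [20], with the error density bounded on the whole line. We have no counterpart of their smoothness condition (A4). Condition (B4) is not listed in [20], although some nondegeneracy of this kind is needed for the spline eigenvalue bound in their Lemma 3.

The first part of (B5) is their (A5), read on the tangent space of the sphere. It has to be read in this way, because the matrix in (A5) annihilates $\beta_0$. The second part of (B5) appears because we search all of $\mathcal A$, whereas [20] asserts the existence of a local minimizer.

No rate is required in (B6). The lower bound on $L$ is harmless. By Jensen's inequality, merging consecutive blocks preserves both (B6) and the bounds on $Q_j$.

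We call $\hat\omega$ *admissible* if $P|\hat\omega-\omega|\to0$ in probability for a fixed function $\omega$ with values in $[1/R,R]$. Define

$$\Gamma(U)=E_P[f\omega ZZ^T\mid U]^{-1}E_P[f\omega ZD^T\mid U],\qquad D^\circ=D-\Gamma(U)^TZ,\qquad V=\omega D^\circ,$$

$$\Phi=P[f\omega D^\circ D^{\circ T}],\qquad \Sigma=\tau(1-\tau)P[VV^T].$$

By (B4) we may fix a bounded Borel version of $\Gamma$. By (B5), $\Phi$ is positive definite. By construction,

$$E_P[fZV^T\mid U]=0,\qquad P[fVD^T]=\Phi. \tag{3}$$

**Theorem 1.** *Assume (B1)–(B7) and let $\hat\omega$ be admissible. Then $\|\bar\alpha-\alpha_0\|=O_p(n^{-1/2})$ and*

$$\frac1n\sum_{i=1}^n\{(\hat g-g_0)^T(X_i^T\beta_0)Z_i\}^2=O_p(n^{-2d/(2d+1)}).$$

*For i.i.d. data with fixed parameters and covariate law $P$, the same rate holds for $P\|\hat g(U)-g_0(U)\|^2$.*

This is the rate obtained in [20, Theorem 1] with the best number of knots. Our main result is the following.

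**Theorem 2.** *Assume (B1)–(B7) and let $\hat\omega$ be admissible. Then*

$$\sqrt n(\hat\beta-\beta_0)=J\Phi^{-1}\frac1{\sqrt n}\sum_{i=1}^nV(W_i)\psi(e_i)+o_p(1)\ \xrightarrow{d}\ N(0,\,J\Phi^{-1}\Sigma\Phi^{-1}J^T).$$

For $\omega\equiv1$ this is exactly the covariance matrix of [20, Theorem 2]. Thus persistence of the covariates costs nothing to first order.

For standard errors, put $\hat\Sigma=\tau(1-\tau)n^{-1}\sum_{i>n_0}\hat V_i(\bar\alpha)\hat V_i(\bar\alpha)^T$. As in linear quantile regression [13], the best weight is the error density. To estimate it, partition $\mathcal W$ by a grid of cubes of side $1/\ell$. On each cube let $\hat\omega_f$ be the average of the $\hat f_i$, $i\le n_0$, whose $W_i$ lies in that cube, truncated to $[1/R,R]$. On empty cubes set $\hat\omega_f=1$.

**Proposition 1.** *Assume (B1)–(B7). For every admissible weight, $\hat\Phi\to\Phi$ and $\hat\Sigma\to\Sigma$ in probability. The weight $\hat\omega_f$ is admissible with $\omega=f$. This choice minimizes $\Phi^{-1}\Sigma\Phi^{-1}$ over all weights in the positive semidefinite order.*

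## 3. Applications and lower bounds

### 3.1. Longitudinal data and ergodic time series

Suppose that $M$ independent subjects are each observed $L$ times, and take the subjects as blocks. If every $W_i$ has law $P_n$, then $Q_j=P_n$. This gives the first corollary at once.

**Corollary 1.** *In this setting assume (B1)–(B5), $f_i(0)=f(W_i)$, $R^{-1}P\le P_n\le RP$ and $\|P_n-P\|_{TV}\to0$. If $M\ge n^{1/(2d)}\log^6n$, then Theorems 1 and 2 and Proposition 1 hold, after merging subjects if $L$ is small. The dependence among the covariates of one subject is unrestricted.*

Next let $(\xi_i)_{i\in\mathbb Z}$ be a stationary process in a Polish space, with natural filtration $(\mathcal F_i)$. Let $(W_i,Y_i)$ be a fixed function of $\xi_i$, and let the parameters be fixed. Take $P$ to be the law of $W_1$ and $f(W_1)=\mathbb E[f_1(0)\mid W_1]$.

**Corollary 2.** *In this setting assume (B1)–(B5) and one of the following.*

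- *(a) The process is ergodic, and for some $r\ge1$ the law of $W_r$ given $\mathcal F_0$ almost surely has a density with respect to a fixed $\sigma$-finite measure.*
- *(b) The process is absolutely regular, with coefficients tending to zero at any rate.*

*Then Theorems 1 and 2 and Proposition 1 hold with $L=\lceil n^{1/4}\rceil$.*

Case (a) contains i.i.d. data. It also allows long memory. For example, $W_i$ may be a bounded function of a Gaussian vector whose conditional covariance given $\mathcal F_{i-1}$ is nonsingular, however slowly its correlations decay.

### 3.2. Lower bounds

Both lower bounds hold already for $q=2$, $p=1$, $Z_i\equiv1$ and $\mathcal A=[-1/2,1/2]$. The errors are i.i.d. normal with variance one and $\tau$-quantile zero, and are independent of the covariates. We take $R\ge2$ large enough for (B2).

**Theorem 3.** *Let $n=ML$, $M\to\infty$ and $M=o(n^{1/(2d)})$. There are finite families $\mathcal P_n$ of laws for the data, and numbers $t_n$ with $\sqrt n\,t_n\to\infty$, with the following properties.*

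- *Every sequence selected from $(\mathcal P_n)$ has independent blocks and satisfies (B1)–(B6) and $R^{-1}P\le Q_j\le RP$, with the same $P$, $f$ and $\theta_*$.*
- *For all large $n$,*
$$\inf_{\check\alpha}\max_{\mathbb P\in\mathcal P_n}\mathbb P(|\check\alpha-\alpha_0|\ge t_n/2)\ge1/4,$$
*where the infimum is over all estimators.*

The laws in $\mathcal P_n$ are of the type in Corollary 1, with a covariate law $P_n$ that varies with $n$. Theorem 2 holds along every sequence satisfying its conditions, and hence uniformly over such families. The two theorems therefore locate the minimax threshold for $M$ within a factor $\log^6n$.

**Theorem 4.** *For every positive sequence $r_n\to0$ there is a stationary ergodic sequence $(X_i)$, uniformly distributed on the unit square, such that*

$$\limsup_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{\alpha_0,g_0}\mathbb P(|\check\alpha-\alpha_0|\ge r_n)\ge1/4.$$

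*The supremum is over $|\alpha_0|\le1/4$ and $g_0\in\mathcal G$ with $g_0'\ge1/4$. Each of these models satisfies (B1)–(B5).*

## 4. Conclusion and discussion

In a dynamic quantile SICM whose block forecasts satisfy (B6) and the two-sided bound in (B7)(ii), about $n^{1/(2d)}$ renewals of the covariates are necessary and sufficient for uniformly root-$n$ estimation of the index. For a fixed stationary process, ergodicity and a conditional density can replace mixing.

Several questions remain. We have not removed the logarithmic gap between Theorems 2 and 3. Under (B6) alone, we do not know whether the exponent in (B7)(i) is optimal. Condition (B2) excludes serially correlated quantile scores, such as those produced by subject-level random effects. Finally, Steps 1 and 2 use a large net and known $d$ and $R$. The estimator shows what is attainable, and a fast adaptive version would be needed in practice.

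## Appendix: Technical proofs

Throughout, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$ or $\alpha$. We write $\mathbb E_i$ for expectation given $\mathcal F_{i-1}$ and $W_i$. Put $m_i=m_{(\alpha_0,g_0)}(W_i)$, $\delta_i=\tilde m_i-m_i$ and $V_i=V(W_i)$. The functions $\phi$, $D$, $\hat D$ and $V$ are bounded by $C$. In both cases of (B7),

$$M\ge K\ell^5/2,\qquad n_0\ge n/(2\ell),\qquad Lh\ge\ell^2,\qquad N=o(n^{1/3}),\qquad NK\ell^2=o(n).$$

We use two martingale bounds. If martingale differences $\nu_i$ satisfy $|\nu_i|\le B$ and their conditional variances sum to $\sigma^2$, then Freedman's inequality [5] gives

$$\mathbb P\Big(\Big|\sum\nu_i\Big|\ge x,\ \sigma^2\le v\Big)\le2\exp\{-x^2/(2v+2Bx)\}. \tag{4}$$

If adapted variables $y_i\in[0,B]$ have conditional means $\bar y_i$, then with probability at least $1-2e^{-x}$,

$$\tfrac12\sum\bar y_i-Bx\le\sum y_i\le2\sum\bar y_i+Bx. \tag{5}$$

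This follows from Markov's inequality and the bounds $e^{-t}\le1-t/2$ and $e^t\le1+2t$ on $[0,1]$. With $x=\ell^2$, (5) holds simultaneously for polynomially many sequences, with probability tending to one.

By (B2),

$$\mathbb E_i\hat f_i\le R,\qquad|\mathbb E_i\hat f_i-f_i(0)|\le R(|\delta_i|+h),\qquad\mathbb E_i\hat f_i\ge(2R)^{-1}-C\delta_i^2. \tag{6}$$

Define $\delta_i(\theta)=m_\theta(W_i)-m_i$ and $\Delta_i(\theta)=\rho_\tau(e_i-\delta_i(\theta))-\rho_\tau(e_i)$. Let $\alpha^\circ\in\mathcal A_n$ and $g^\circ\in\mathcal G_n$ be nearest to $\alpha_0$ and $g_0$.

**Lemma 1.** *Let $n'\in\{n_0,n\}$.*

- *(a) With probability tending to one, $\lambda\sum_{i\le n'}\delta_i(\theta)^2\le\sum_{i\le n'}\Delta_i(\theta)+CN$ for all $\theta\in\Theta_n$.*
- *(b) If $\alpha$ is deterministic and $\|\alpha-\alpha_0\|=O(n^{-1/2})$, then $\sum_{i\le n'}\Delta_i(\alpha,g^\circ)$ is $O_p(N)$ and has mean $O(N)$.*
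- *(c) $\mathbb E\sum_{i\le n}\delta_i^2\le CN$.*

**Proof.** Write $\delta=\delta_i(\theta)$ and $\Delta=\Delta_i(\theta)$. Then $|\Delta|\le|\delta|\le2R^2$ and

$$\mathbb E_i\Delta=\int_0^\delta\{F_i(t)-\tau\}\,dt\le R\delta^2/2.$$

Replacing $\delta$ by $\delta/(4R^4)$ does not increase the integral, and $f_i(t)\ge1/(2R)$ for $|t|\le1/(2R^2)$. Hence $\mathbb E_i\Delta\ge2\lambda\delta^2$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbb E_ie^{-\lambda\Delta_i(\theta)}\le1-\lambda^2\delta_i(\theta)^2. \tag{7}$$

Thus $\exp\{\sum_{i\le n'}(\lambda^2\delta_i(\theta)^2-\lambda\Delta_i(\theta))\}$ has mean at most one. A union bound with $\log|\Theta_n|=O(N)$ proves (a).

In (b) we have $\delta_i(\alpha,g^\circ)^2=O(N/n)$ uniformly in $i$. So the conditional means and the conditional variances both sum to $O(N)$.

For (c), let $\Xi_i=|\Theta_n|^{-1}\sum_\theta\exp\{-\lambda\sum_{l\le i}\Delta_l(\theta)\}$. Then $\Xi_i/\Xi_{i-1}=\sum_\theta\pi_i(\theta)e^{-\lambda\Delta_i(\theta)}$. By (7) and Jensen's inequality, $\mathbb E_i\log(\Xi_i/\Xi_{i-1})\le-\lambda^2\delta_i^2$. Therefore

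$$\lambda^2\,\mathbb E\sum_i\delta_i^2\le-\mathbb E\log\Xi_n\le\log|\Theta_n|+\lambda\,\mathbb E\sum_i\Delta_i(\alpha^\circ,g^\circ)\le CN.\qquad\square$$

The next lemma is the only place where (B6) is used.

**Lemma 2.** *Let $\mathcal J$ be a deterministic set of at least $M_0$ blocks, and put $n'=L|\mathcal J|$. Let $v$ range over a deterministic set whose cardinality has logarithm $o(M_0)$. Let $t_{j,v}$ be $\mathcal F_{(j-1)L}$-measurable random functions on $\mathcal W$, bounded by a fixed constant. Then, uniformly in $v$,*

$$\sum_{j\in\mathcal J}\sum_{i\in\mathcal B_j}t_{j,v}(W_i)=L\sum_{j\in\mathcal J}Pt_{j,v}+o_p(n'),\qquad\sum_{j\in\mathcal J}\sum_{i\in\mathcal B_j}\hat f_it_{j,v}(W_i)=L\sum_{j\in\mathcal J}P[ft_{j,v}]+o_p(n').$$

**Proof.** We prove the second statement. The first needs only the last part of the argument.

By (4), replacing $\hat f_i$ by $\mathbb E_i\hat f_i$ changes the sum by more than $\epsilon n'$ with probability at most $2\exp(-c\epsilon^2n'h)$. Since $n'h\ge M_0$, a union bound over $v$ applies. By (6) and Lemma 1(c), replacing $\mathbb E_i\hat f_i$ by $f_i(0)$ costs $O_p(n'h+\sqrt{n'N})=o_p(n')$.

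The block averages $L^{-1}\sum_{i\in\mathcal B_j}f_i(0)t_{j,v}(W_i)$ are bounded and have conditional means $Q_j^ft_{j,v}$. By (4) and a union bound, their sum differs from $\sum_jQ_j^ft_{j,v}$ by $o_p(|\mathcal J|)$. Finally,

$$\max_v\sum_{j\in\mathcal J}|Q_j^ft_{j,v}-P[ft_{j,v}]|\le C\sum_{j\in\mathcal J}\|Q_j^f-fP\|_{TV},$$

and the right side has mean at most $C|\mathcal J|b_n$. $\square$

**Lemma 3.** *With probability tending to one, $\alpha^\circ\in\mathcal C$ and*

$$\max_{\alpha\in\mathcal C}\sum_{i\le n_0}\delta_i(\alpha,\hat g_\alpha)^2\le CN\ell. \tag{8}$$

*Moreover, $\max_{\alpha\in\mathcal C}\|\alpha-\alpha_*\|$ and $P\|\hat D-D\|$ tend to zero in probability.*

**Proof.** By Lemma 1, $\min_\theta\sum_{i\le n_0}\Delta_i(\theta)\ge-CN$ with probability tending to one, while the value at $(\alpha^\circ,g^\circ)$ is $O_p(N)$. This gives $\alpha^\circ\in\mathcal C$. It also gives $\sum_{i\le n_0}\Delta_i(\alpha,\hat g_\alpha)\le2N\ell$ on $\mathcal C$, and then (8) follows from Lemma 1(a).

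The functions $(m_\theta-m_{\theta_*})^2$, $\theta\in\mathcal A\times\mathcal G$, are totally bounded in the supremum norm. Apply Lemma 2 to finite nets of this class. With (8) and (B3), this gives

$$\max_{\alpha\in\mathcal C}P(m_{(\alpha,\hat g_\alpha)}-m_{\theta_*})^2=o_p(1).$$

Suppose that $P(m_\theta-m_{\theta_*})^2=0$. Then $\alpha=\alpha_*$ by (B5), and $g=g_*$ on the support of $U$ by (B4). That support has no isolated points, since $U$ has a density. Hence $g'=g_*'$ on it, and $D_\theta=D$ almost surely.

Both $P(m_\theta-m_{\theta_*})^2$ and $\|\alpha-\alpha_*\|+P\|D_\theta-D\|$ are continuous on $\mathcal A\times\mathcal G$, which is compact when $\mathcal G$ carries the $C^1$ norm. The second function vanishes wherever the first does, so it tends to zero whenever the first does. The same argument applies to $\tilde\theta$. $\square$

Choose deterministic $\epsilon_n\to0$ such that, with probability tending to one, $\mathcal C$ is contained in

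$$\mathcal A_n^*=\{\alpha\in\mathcal A_n:\|\alpha-\alpha_*\|\le\epsilon_n\}.$$

Write $\beta=\beta(\alpha)$ and $G_k=P[\phi\phi^TI\{k(W)=k\}]$. In Lemmas 4 and 5, a bar over a function on $[-R,R]$ denotes its Lebesgue average over each cell.

**Lemma 4.** *The following hold uniformly in $\alpha\in\mathcal A_n^*$.*

- *(a) Uniformly over sets $\mathcal S$ of cells, $P(k(W)\in\mathcal S)\le R\sum_{k\in\mathcal S}\lambda_{\min}(G_k)+o(1)$.*
- *(b) Uniformly over Borel $p\times(q-1)$ matrix functions $b$ with $\|b\|\le1$, $P[fV^Tb(X^T\beta)^TZ]=o(1)$.*
- *(c) $P\|\bar\Gamma(X^T\beta)-\Gamma(U)\|=o(1)$.*
- *(d) $P(\chi_{k(W)}=0)=o_p(1)$.*

**Proof.** Let $F(W)$ be bounded, and write $X=(X^{(1)},X^{(-1)})$. Let $\varpi(\cdot\mid X^{(-1)})$ be the conditional density of $X^{(1)}$ multiplied by $E_P[F\mid X]$. The measure $A\mapsto P[F\,I\{X^T\beta\in A\}]$ has density

$$\varrho_\alpha^F(u)=E_P\Big[\beta_1^{-1}\varpi\big(\beta_1^{-1}(u-\alpha^TX^{(-1)})\mid X^{(-1)}\big)\Big].$$

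Translations and dilations act continuously on $L^1(\mathbb R)$. By dominated convergence,

$$\int\|\varrho_\alpha^F-\varrho_{\alpha_*}^F\|\to0\qquad\text{as }\alpha\to\alpha_*. \tag{9}$$

Let $\varrho=\varrho^1_{\alpha_*}$ be the density of $U$.

(a) For a unit vector $v$, on cell $k$ we have $v^T\phi(w)=b^T(x^T\beta)z$. Here $b$ is a vector of polynomials with $\|b\|\le C$, and $\|b\|^2$ has average one over the cell. Since $\varrho_{\alpha_*}^{ZZ^T}\succeq R^{-1}\varrho I$,

$$v^TG_kv\ge R^{-1}\int_{\text{cell }k}\varrho-C\int_{\text{cell }k}\big(\|\varrho_\alpha^{ZZ^T}-\varrho_{\alpha_*}^{ZZ^T}\|+|\varrho-\bar\varrho|\big).$$

Minimize over $v$ and sum over $k\in\mathcal S$. Then use (9), for $F=ZZ^T$ and for $F=1$, together with $\int|\varrho-\bar\varrho|\to0$.

(b) Apply (9) to $F=fZV^T$. By (3), $\varrho_{\alpha_*}^F=0$.

(c) Choose a continuous $\Gamma_\epsilon$ with $\int\|\Gamma-\Gamma_\epsilon\|\varrho\le\epsilon$. The functions $\bar\Gamma$ are bounded and converge to $\Gamma$ in Lebesgue measure. Hence (9) gives $P\|(\bar\Gamma-\Gamma_\epsilon)(X^T\beta)\|\le\epsilon+o(1)$. Uniform continuity gives $P\|\Gamma_\epsilon(X^T\beta)-\Gamma(U)\|\le\epsilon+o(1)$. Let $\epsilon\to0$.

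(d) Apply Lemma 2 on the first $M_0$ blocks to each entry of $\phi\phi^T$, multiplied by an arbitrary sign on each cell. There are at most $C2^K|\mathcal A_n|$ such functions, and $K+\ell=o(M_0)$. So $\sum_k\|\hat G_k-G_k\|=o_p(1)$. It follows that $\sum_{k:\chi_k=0}\lambda_{\min}(G_k)\le1/\ell+o_p(1)$, and (a) applies. $\square$

By (5), (6) and $Lh\ge\ell^2$, the event

$$\mathcal E=\Big\{\max_j\sum_{i\in\mathcal B_j}\hat f_i\le3RL\Big\}$$

has probability tending to one. For the proofs we omit the update (2) in any block that violates this bound. This changes nothing on $\mathcal E$, and $H_{j,k}$ remains $\mathcal F_{(j-1)L}$-measurable.

Put $\kappa_i=\hat f_i\hat\omega(W_i)\chi_{k_i}$ and $\Omega_{j,k}=\sum_{i\in\mathcal B_j,\,k_i=k}\kappa_i\phi_i\phi_i^T$. Every update that is carried out has the form

$$H_{j+1,k}=(I-\eta\Omega_{j,k})H_{j,k}+\eta\sum_{i\in\mathcal B_j,\,k_i=k}a_i\kappa_i\phi_i\hat D(W_i)^T,\qquad0\preceq\eta\Omega_{j,k}\preceq I. \tag{10}$$

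The last term has norm at most $C/\ell$, and it vanishes if $\|H_{j,k}\|>\ell$. Hence we always have

$$\|H_{j,k}\|\le\ell+1,\qquad\|\hat V_i\|\le C\ell. \tag{11}$$

In Lemmas 5–7, sums over $i$ without a stated range run over $i>n_0$.

**Lemma 5.** $\max_{\alpha\in\mathcal A_n^*}\sum_i(1+\hat f_i)\|\hat V_i(\alpha)-V_i\|^2=o_p(n)$.

**Proof.** We work on $\mathcal E$, and all bounds are uniform in $\alpha\in\mathcal A_n^*$. For $i\in\mathcal B_j$ put $u_i=H_{j,k_i}^T\phi_i$ and $r_i=a_i\hat D(W_i)-u_i$.

*A potential inequality.* Take any matrices $H_k^*$, and put $u_i^*=H_{k_i}^{*T}\phi_i$. Expand $\|H_{j+1,k}-H_k^*\|^2$ by (2). By the Cauchy–Schwarz inequality, the quadratic term is at most $(C\eta/\ell)\sum_{i\in\mathcal B_j,\,k_i=k}\kappa_i\|r_i\|^2$. Summing over $j$ and $k$ gives

$$-2\sum_i\kappa_ir_i^T(u_i-u_i^*)\le\eta^{-1}\sum_k\|H_k^*\|^2+\frac C\ell\sum_i\kappa_i\|r_i\|^2. \tag{12}$$

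First take $H_k^*=0$. We have $-2r_i^Tu_i\ge\|r_i\|^2-\|\hat D(W_i)\|^2$, and $u_i=0$ whenever $\chi_{k_i}=0$. Therefore

$$\sum_i\kappa_i\|r_i\|^2+\sum_i\hat f_i\|u_i\|^2+\sum_i\hat f_i\|\hat V_i\|\le Cn. \tag{13}$$

*Large states are rare.* Fix $A\ge1$, let $\mathcal S_j=\{k:\|H_{j,k}\|>A\}$, and define

$$t_j(w)=I\{k(w)\in\mathcal S_j\}\,\|H_{j,k(w)}^T\phi(w)\|^2/\|H_{j,k(w)}\|^2.$$

These functions are bounded, and $Pt_j\ge\sum_{k\in\mathcal S_j}\lambda_{\min}(G_k)$. By (13), $\sum_j\sum_{i\in\mathcal B_j}\hat f_it_j(W_i)\le Cn/A^2$. Lemma 2 and Lemma 4(a) now give $L\sum_jP(k(W)\in\mathcal S_j)\le Cn/A^2+o_p(n)$. A second use of Lemma 2 gives

$$\sum_j\sum_{i\in\mathcal B_j}\hat f_iI\{k_i\in\mathcal S_j\}\le Cn/A^2+o_p(n), \tag{14}$$

where $C$ does not depend on $A$. Since $A$ is arbitrary and $M_0=o(M)$, it follows that $\sum_i\hat f_i(1-a_i)=o_p(n)$.

*Comparison with the projection.* Now choose $H_k^*$ so that $u_i^*=\bar\Gamma(X_i^T\beta)^TZ_i$, and put $\tilde u_i=u_i-u_i^*$. The right side of (12) is $O(KL\ell+n/\ell)=o(n)$, and $\sum_i\hat f_i\|\tilde u_i\|^2\le Cn$. Write

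$$r_i=D^\circ(W_i)-\tilde u_i+\varepsilon_i,\qquad\varepsilon_i=a_i\hat D(W_i)-D(W_i)+\Gamma(X_i^T\beta(\alpha_*))^TZ_i-u_i^*.$$

The $\varepsilon_i$ are bounded. By Lemmas 2, 3 and 4(c,d), the admissibility of $\hat\omega$, and the bound on $\sum_i\hat f_i(1-a_i)$,

$$\sum_i\hat f_i\big(\|\varepsilon_i\|^2+|\hat\omega(W_i)\chi_{k_i}-\omega(W_i)|^2\big)=o_p(n). \tag{15}$$

Thus (12) and the Cauchy–Schwarz inequality give

$$\sum_i\kappa_i\|\tilde u_i\|^2\le\sum_i\hat f_iV_i^T\tilde u_i+o_p(n).$$

By (14), the terms with $k_i\in\mathcal S_j$ contribute at most $Cn/A+o_p(n)$ to the right side. For the others, $\tilde u_iI\{k_i\notin\mathcal S_j\}=b_j(X_i^T\beta)^TZ_i$, where $b_j$ is $\mathcal F_{(j-1)L}$-measurable and $\|b_j\|\le CA$. Their contribution is $o_p(n)$ by Lemma 2 and Lemma 4(b). Letting $A\to\infty$ shows that $\sum_i\kappa_i\|\tilde u_i\|^2=o_p(n)$. With (15), this yields $\sum_i\hat f_i\|\hat V_i-V_i\|^2=o_p(n)$.

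*Removing $\hat f_i$.* The variable $\|\hat V_i-V_i\|^2$ is determined by $\mathcal F_{i-1}$ and $W_i$, and is at most $C\ell^2$. By (5) and (6), with probability tending to one and for all $\alpha$,

$$\sum_i\hat f_i\|\hat V_i-V_i\|^2\ge\frac1{4R}\sum_i\|\hat V_i-V_i\|^2-C\ell^2\sum_i\delta_i^2-C\ell^4/h.$$

The last two terms are $o_p(n)$. $\square$

The next lemma is where the two cases of (B7) differ.

**Lemma 6.** *Uniformly in $\alpha\in\mathcal C$,*

$$\sum_i\hat f_i\hat V_i\,(g_0-\hat g_\alpha)^T(X_i^T\beta)Z_i=o_p(\sqrt n+n\|\alpha-\alpha_0\|).$$

**Proof.** Taylor expansion in each cell gives vectors $v_k$ with $\|v_k\|\le C$ and

$$(g_0-\hat g_\alpha)^T(x^T\beta)z=\phi(w)^Tv_{k(w)}+O(K^{-d}),$$

uniformly in $w$. By (13), the remainder contributes $O(nK^{-d})=o(\sqrt n)$ on $\mathcal E$. By (2), on $\mathcal E$ the main term contributes exactly

$$\eta^{-1}\sum_{k:\chi_k=1}H_{M+1,k}^Tv_k. \tag{16}$$

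*Case (i).* We have $|\phi_i^Tv_{k_i}|\le|\delta_i(\alpha,\hat g_\alpha)|+C\|\alpha-\alpha_0\|+CK^{-d}$. By the definition of $\chi_k$ and (8),

$$\sum_{k:\chi_k=1}\|v_k\|^2\le K\ell\sum_kv_k^T\hat G_kv_k\le CK\ell^3(N/n+\|\alpha-\alpha_0\|^2).$$

By (11) and the Cauchy–Schwarz inequality, the norm of (16) is at most

$$C\,\frac{nK\ell^{7/2}}M\big(\sqrt{N/n}+\|\alpha-\alpha_0\|\big).$$

This has the required order because $M\ge KN^{1/2}\ell^4/2$.

*Case (ii).* We show that $H_{M+1,k}$ is smaller than every negative power of $n$. Note that $n_0/(K\ell)\ge cL\ell^3$. Call a pair $(\alpha,k)$ *weak* if $\lambda_{\min}(G_k)<(4RK\ell)^{-1}$. This is a deterministic property.

For a weak pair, let $v$ be a unit eigenvector for the smallest eigenvalue of $G_k$. The block sums of $I\{k_i=k\}(v^T\phi_i)^2$ lie in $[0,CL]$. Since $Q_j\le RP$, their conditional means are at most $L/(4K\ell)$. By (5),

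$$n_0v^T\hat G_kv\le\frac{n_0}{2K\ell}+CL\ell^2<\frac{n_0}{K\ell}.$$

Thus, with probability tending to one, $\chi_k=0$ for all weak pairs.

Now fix a pair that is not weak. For $j>M-M_0$ and $i\in\mathcal B_j$, put

$$t_i=I\{k_i=k\}\,\big\|(H_{j,k}/\|H_{j,k}\|)^T\phi_i\big\|^2.$$

If $H_{j,k}=0$, use a fixed matrix of norm one in place of the ratio. On $\mathcal E\cap\{\chi_k=1\}$, (10) with $a_i=0$ gives

$$\|H_{j+1,k}\|^2\le\operatorname{tr}\{H_{j,k}^T(I-\eta\Omega_{j,k})H_{j,k}\}\le\|H_{j,k}\|^2\exp\Big(-\frac\eta R\sum_{i\in\mathcal B_j}\hat f_it_i\Big).$$

Since $Q_j\ge P/R$, the block sums of the $t_i$ have conditional means at least $L/(4R^2K\ell)$. Apply (5) first to the variables $\hat f_it_i$, using (6), and then to these block sums. With probability tending to one, simultaneously for all such pairs,

$$\sum_{i>n-n_0}\hat f_it_i\ \ge\ \frac1{4R}\sum_{i>n-n_0}t_i-C\sum_i\delta_i^2-\frac{C\ell^2}h\ \ge\ \frac{cn_0}{K\ell}-CL\ell^2-C\sum_i\delta_i^2\ \ge\ cL\ell^3.$$

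The last step uses Lemma 1(c) and $NK\ell^2=o(n)$. Hence $\|H_{M+1,k}\|^2\le(\ell+1)^2e^{-c\ell^2}$ whenever $\chi_k=1$, and (16) is $o_p(1)$. $\square$

**Lemma 7.** *Let $S(\alpha)=\sum_i\hat V_i(\alpha)\psi(e_i)$. Uniformly in $\alpha\in\mathcal C$,*

$$T(\alpha)=S(\alpha)-n\Phi(\alpha-\alpha_0)+o_p(\sqrt n+n\|\alpha-\alpha_0\|).$$

**Proof.** Put $\zeta_i=\psi(e_i-\delta_i)-\psi(e_i)+\hat f_i\delta_i$. Then

$$T(\alpha)=S(\alpha)+\sum_i\hat V_i\zeta_i+\sum_i\hat f_i\hat V_i\{m_i-m_{(\alpha,\hat g_\alpha)}(W_i)\}. \tag{17}$$

By (B2) and (6),

$$|\mathbb E_i\zeta_i|\le C(\delta_i^2+h|\delta_i|),\qquad\mathbb E_i\zeta_i^2\le C(|\delta_i|+\delta_i^2/h),\qquad|\zeta_i|\le C/h.$$

Lemma 1(c) and (11) give

$$\sum_i\|\hat V_i\||\mathbb E_i\zeta_i|=O_p(\ell N+\ell h\sqrt{nN})=o_p(\sqrt n),\qquad\sum_i\mathbb E_i\zeta_i^2=o_p(n^{2/3}).$$

Apply (4) to each coordinate of $\sum_i\hat V_i(\zeta_i-\mathbb E_i\zeta_i)$, with $x=n^{2/5}$, $v=C\ell^2n^{2/3}$ and $B=C\ell^3n^{1/6}$. A union bound over $\mathcal A_n$ shows that the second term of (17) is $o_p(\sqrt n)$ uniformly.

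By compactness of $\mathcal G$, (B3) implies $g_0\to g_*$ in $C^1$. So, uniformly in $i$ and $\alpha\in\mathcal A_n^*$,

$$m_i-m_{(\alpha,\hat g_\alpha)}(W_i)=-D(W_i)^T(\alpha-\alpha_0)+o(\|\alpha-\alpha_0\|)+(g_0-\hat g_\alpha)^T(X_i^T\beta)Z_i.$$

Lemmas 2 and 5 and (3) give

$$\sum_i\hat f_i\hat V_iD(W_i)^T=n\Phi+o_p(n). \tag{18}$$

The two remaining terms are covered by (13) and Lemma 6. $\square$

**Proof of Theorem 1.** By Lemma 5, for a suitable $C$ the event $\mathcal E'=\{\max_{\alpha\in\mathcal A_n^*}\sum_{i>n_0}\|\hat V_i(\alpha)\|^2\le Cn\}$ has probability tending to one. The variables $\psi(e_i)$ are bounded and satisfy $\mathbb E_i\psi(e_i)=0$. Hoeffding's lemma and the associated exponential supermartingale give

$$\mathbb P(\|S(\alpha)\|>x\sqrt n,\ \mathcal E')\le2qe^{-cx^2}\qquad\text{for all }x>0,\ \alpha\in\mathcal A_n^*.$$

Let $\mu=\lambda_{\min}(\Phi)$ and $A\ge1$. Take $x=\mu\sqrt n\|\alpha-\alpha_0\|/4$, and sum over the grid points with $\sqrt n\|\alpha-\alpha_0\|\ge A$. The points $\sqrt n(\alpha-\alpha_0)$ lie in a translate of $\mathbb Z^{q-1}$, so the sum tends to zero as $A\to\infty$, uniformly in $n$.

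Outside these events, Lemma 7 shows that, with probability tending to one, $\|T(\alpha)\|\ge\mu A\sqrt n/2$ for all such $\alpha\in\mathcal C$. On the other hand, $\alpha^\circ\in\mathcal C$ with probability tending to one, and $\|T(\alpha^\circ)\|=O_p(\sqrt n)$. Hence $\|\bar\alpha-\alpha_0\|=O_p(n^{-1/2})$.

Only boundedly many grid points lie within $A/\sqrt n$ of $\alpha_0$. Therefore Lemma 1(b) gives

$$\sum_{i\le n}\Delta_i(\bar\alpha,\hat g)\le\sum_{i\le n}\Delta_i(\bar\alpha,g^\circ)=O_p(N).$$

By Lemma 1(a), $\sum_{i\le n}\delta_i(\bar\alpha,\hat g)^2=O_p(N)$. Since $\hat g$ is Lipschitz, $\bar\alpha$ may be replaced by $\alpha_0$ in this bound, which proves the second claim.

For i.i.d. data, apply (5) with $x=CN$ to the variables $\{(g-g_0)^T(X_i^T\beta_0)Z_i\}^2$, take a union bound over $g\in\mathcal G_n$, and use (B4). $\square$

**Proof of Theorem 2.** By (18) and Lemmas 2, 3 and 5, $\hat\Phi\to\Phi$ in probability. Theorem 1 and Lemma 7 then give

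$$\hat\alpha-\alpha_0=(n\Phi)^{-1}S(\bar\alpha)+o_p(n^{-1/2}).$$

For deterministic $\alpha\in\mathcal A_n^*$, the martingale $\sum_{i>n_0}(\hat V_i(\alpha)-V_i)\psi(e_i)$ has increments $O(\ell)$. Its conditional variances sum to $o_p(n)$ by Lemma 5, so it is $o_p(\sqrt n)$ by (4). The same holds at $\bar\alpha$, because with probability arbitrarily close to one $\bar\alpha$ lies in a deterministic set of bounded cardinality. The terms $V_i\psi(e_i)$ with $i\le n_0$ sum to $O_p(\sqrt{n_0})$. Expanding $\beta(\cdot)$ now gives the linear representation.

The variables $V_i\psi(e_i)$ are bounded martingale differences. By Lemma 2, the average of their conditional covariances tends to $\Sigma$ in probability. The martingale central limit theorem [7, Corollary 3.1] completes the proof. $\square$

**Proof of Proposition 1.** Consistency of $\hat\Phi$ was just shown, and that of $\hat\Sigma$ follows from Lemmas 2 and 5.

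Let $\hat P$ be the empirical law of $W_1,\dots,W_{n_0}$. There are $O(\ell^{p+q})=o(M_0)$ cubes $A$. Lemma 2, with an arbitrary sign on each cube, gives

$$\sum_A\Big\{|\hat P(A)-P(A)|+\Big|n_0^{-1}\sum_{i\le n_0}\hat f_iI\{W_i\in A\}-P[fI_A]\Big|\Big\}=o_p(1).$$

Let $f^\#$ equal $P[fI_A]/P(A)$ on $A$, and equal one on cubes of $P$-measure zero. Truncation to $[1/R,R]$ cannot increase the distance to $f^\#$. So the display implies $\hat P|\hat\omega_f-f^\#|=o_p(1)$, and then $P|\hat\omega_f-f^\#|=o_p(1)$. Approximating $f$ in $L^1(P)$ by continuous functions gives $P|f^\#-f|\to0$. Thus $\hat\omega_f$ is admissible.

Finally, let $V_f$ denote $V$ for the weight $f$. For every weight, (3) gives $\Phi=P[VV_f^T]$. The matrix Cauchy–Schwarz inequality yields

$$\Phi^{-1}P[VV^T]\Phi^{-1}\succeq(P[V_fV_f^T])^{-1},$$

with equality for $\omega=f$. $\square$

**Proof of Corollary 2.** Condition (B7)(i) holds for large $n$, because $1/(4d+2)<1/6$ and $1/(2d)+1/(4d+2)<2/3$. By stationarity, it remains to check (B6) for $j=1$. Let $\gamma_i$ be either $1$ or $f_i(0)$. This is a bounded stationary sequence.

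(a) Let $\mu$ be the dominating measure, and put $\nu_i(A)=\mathbb E[\gamma_iI\{W_i\in A\}\mid\mathcal F_{i-r}]$. The densities of the $\nu_i$ form a bounded stationary ergodic sequence in the separable space $L^1(\mu)$. Its mean $\nu$ is $P$ or $fP$. Approximating $\nu_i$ by finitely valued random elements and using the scalar ergodic theorem gives

$$\mathbb E\Big\|L^{-1}\sum_{i\le L}\nu_i-\nu\Big\|_{TV}\to0.$$

For $i\ge r$ we have $\mathbb E[\gamma_iI\{W_i\in A\}\mid\mathcal F_0]=\mathbb E[\nu_i(A)\mid\mathcal F_0]$. The terms with $i<r$ contribute $O(r/L)$. Jensen's inequality gives (B6).

(b) Choose $r$ so that $\gamma_i'=\mathbb E[\gamma_i\mid\xi_{i-r},\dots,\xi_i]$ satisfies $\mathbb E|\gamma_i-\gamma_i'|\le\epsilon$. The expected total variation distance between $\mathbb E[\gamma_i'I\{W_i\in\cdot\}\mid\mathcal F_0]$ and its mean is at most $C$ times the absolute regularity coefficient at lag $i-r$. Averaging over $i\le L$ gives $\limsup b_n\le C\epsilon$. $\square$

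Both lower bounds use the following fact. Suppose that two mixtures of models have index parameters $0$ and $\alpha_1$, and that their probabilities of any event differ by at most $1/2$. Then every estimator has error at least $\alpha_1/2$, with probability at least $1/4$, under one of the component models.

**Proof of Theorem 3.** Let $P$ be uniform on $[0,1]\times[-1,1]$, and take $\alpha_*=0$ and $g_*(u)=u/2$. Then $D(w)=x_2/2$, and (B4) and (B5) hold. For a small constant $c_1\in(0,1)$, put

$$\gamma=\max\{M^{-1/2},(M^d/\sqrt n)^{2/(4d+1)}\},\quad K'=\lceil M/\gamma\rceil,\quad a=c_1(n\gamma)^{-1/2},\quad\epsilon=\gamma^{1/4},\quad t_n=\epsilon a.$$

Then $\gamma\to0$, $a\to0$ and $\sqrt n\,t_n=c_1\gamma^{-1/4}\to\infty$.

*The family.* Divide $[0,1]$ into $K'$ equal intervals, and let $\sigma\in\{-1,1\}^{K'}$. Draw $M$ independent points from the density that equals $(1+\epsilon\sigma_kx_2)/2$ when $x_1$ lies in interval $k$. Every $X_i$ in block $j$ equals the $j$th point. Thus $(1-\epsilon)P\le Q_j\le(1+\epsilon)P$. Since $f_i(0)$ is constant, (B6) holds.

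Let $\varphi:\mathbb R\to[0,1]$ be smooth and supported in $(0,1)$, with $\varphi=1$ on $[\gamma,1-\gamma]$ and $\|\varphi^{(l)}\|_\infty\le C\gamma^{-l}$ for $l\le s$. The family $\mathcal P_n$ pairs each of the designs above with each of the two parameter values

$$\mathrm H_0:\quad\alpha_0=0,\qquad g_0(u)=u/2+a\sum_k\sigma_k\varphi(K'u-k+1),$$

$$\mathrm H_1:\quad\alpha_0=2t_n(1+4t_n^2)^{-1/2},\qquad g_0(u)=(1+4t_n^2)^{1/2}u/2.$$

Under $\mathrm H_1$ the conditional quantile is $x_1/2+t_nx_2$, and $\alpha_0\ge t_n$. Under $\mathrm H_0$ the perturbation has Hölder norm at most

$$Ca(K'/\gamma)^d\le Cc_1(M^d/\sqrt n)\,\gamma^{-(4d+1)/2}\le Cc_1.$$

So (B3) holds under both hypotheses when $c_1$ is small.

*The divergence.* Let $\mathbb P_0$ and $\mathbb P_1$ be the mixtures over uniformly distributed $\sigma$. The design has the same law under both. Given the design, the $\sigma_k$ are independent, and so are the response vectors belonging to different intervals. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ is the expected sum of the conditional divergences of the intervals.

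In interval $k$, the conditional means under the two hypotheses differ by

$$\Delta=a\sigma_k\varphi(K'x_1-k+1)-t_nx_2,\qquad|\Delta|\le2a.$$

By convexity, the divergence of an interval is at most $2La^2$ times the number of blocks in it.

Call a block *isolated* if it is alone in its interval and $\varphi=1$ at its location. For such a block, $\mathbb E[\sigma_k\mid\text{design}]=\epsilon x_2$, so $\Delta$ has conditional mean zero. Let $\Delta'$ be a conditionally independent copy of $\Delta$. The Gaussian second moment formula and Hoeffding's lemma bound the divergence of that interval by

$$\log(1+\chi^2)=\log\mathbb E\big[e^{L\Delta\Delta'}\mid\text{design}\big]\le8L^2a^4.$$

The first coordinates of the $M$ points are i.i.d. uniform. So a block fails to be isolated with probability at most $M/K'+2\gamma\le3\gamma$. Consequently

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le8ML^2a^4+6\gamma na^2=\frac{8c_1^4}{M\gamma^2}+6c_1^2\le14c_1^2.$$

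For small $c_1$, Pinsker's inequality and the two-mixture bound complete the proof. $\square$

**Proof of Theorem 4.** Let $X_0$ be uniform on $[0,1)^2$, and put $X_i=X_0+i\vartheta\pmod1$. This sequence is stationary. It is ergodic when $1,\vartheta_1,\vartheta_2$ are rationally independent, and such $\vartheta$ form a dense $G_\delta$ subset of the torus.

Conditions (B1)–(B4) are clear. For (B5), note that $J$ is orthogonal to $\beta_0$ and $g_0'\ge1/4$, so $D$ is not a function of $U$. The gradient of $g_0(x^T\beta_0)$ is nonzero and determines $\beta_0$.

First let $\vartheta=(k_1/k,k_2/k)$, where $k$ is prime and $1\le k_1<k$. Such points are dense. The covariates then take only $k$ values $x^{(1)},\dots,x^{(k)}$, whose first coordinates are distinct. Put

$$g_b(u)=u/2+\sum_{l=0}^{k-1}b_lu^l.$$

Let $b$ be uniform on a ball about zero in $\mathbb R^k$, chosen so small that $g_b\in\mathcal G$ and $g_b'\ge1/4$.

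Given $X_0$, the vector $(g_b(x^{(l)T}\beta(\alpha)))_{l\le k}$ is an affine function of $b$, with coefficients continuous in $\alpha$. At $\alpha=0$ its linear part is an invertible Vandermonde matrix. Its law is therefore continuous in total variation at $\alpha=0$. The responses depend on $(\alpha,b)$ only through this vector. By dominated convergence there is $\alpha_1\in(0,1/4)$ such that, for every $n$, the mixture laws of $(X_0,Y_1,\dots,Y_n)$ at $\alpha=0$ and $\alpha=\alpha_1$ are at distance less than $1/2$. Here distance means the supremum over events of the difference in probability.

Let $O_m$ be the set of $\vartheta$ for which this last inequality holds for some $n\ge m$, some $\alpha_1\in(2r_n,1/4)$ and some prior of the above form. We have just shown that $O_m$ is dense.

The set $O_m$ is also open. Indeed, if $\vartheta'\to\vartheta$, then $X_1,\dots,X_n$ converge for almost every $X_0$. Since the errors are Gaussian, both mixture laws then converge in total variation.

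By Baire's theorem, $\bigcap_mO_m$ contains an ergodic $\vartheta$. For this $\vartheta$ the two-mixture bound applies for infinitely many $n$. $\square$
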